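\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Power bounds for tests for the mean of high-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the first $d_n\to\infty$ coordinates of $n$ i.i.d.\ random elements of $l^2$ are observed. Under a finite second moment, the bootstrap test for the mean based on $V_n=n\|\overline X_n\|^2$ has asymptotic level $\alpha$, and it does not invert the covariance. We ask how much power an inversion could gain. The Gaussian limit suggests that most shifts $h/\sqrt n$ could be detected without error. We determine the exact local power envelope when the second moment is bounded by a known constant, and attain it without knowledge of the covariance. We deduce that, if the second moment is merely finite, a test of pointwise asymptotic level $\alpha$ is consistent against no such shift, except at a nowhere dense set of non-degenerate laws. Nor can it attain the classical efficiency bound at all laws where that bound is below one. The result is sharp in two respects. Power $1-\delta$ is possible for each $\delta>0$, which makes the bootstrap test asymptotically inadmissible. Power one against almost every shift is possible under any stronger moment condition.
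\end{abstract}

\section{Introduction}
Tests for a high-dimensional mean differ mainly in their treatment of the covariance matrix. Bai and Saranadasa \cite{Bai} and Chen and Qin \cite{ChenQin} remove its inverse from Hotelling's statistic. Li et al.\ \cite{Li} use a ridge-regularized inverse and optimize within this family of tests. Recently Ferger \cite{Ferger} modelled the observations as the first $d_n$ coordinates of independent copies of a random element $Z$ of $l^2$. He proved that the bootstrap test based on
\[
 V_n=n\|\overline X_n\|^2
\]
has asymptotic level $\alpha$ for every sequence $d_n\to\infty$, assuming only $\E\|Z\|^2<\infty$. We ask whether a test that is valid under the same assumption can do substantially better by inverting the covariance operator $\Gamma$.

There is good reason to expect so. Under a shift $h/\sqrt n$ the normalized mean converges to $N(h,\Gamma)$, and this law is singular with respect to $N(0,\Gamma)$ for all $h$ outside a meagre set. Such singularity underlies near-perfect classification of functional data (Delaigle and Hall \cite{Delaigle}, Berrendero et al.\ \cite{Berrendero}). Tests with a vanishing ridge parameter have been developed for bounded kernel embeddings (Hagrass et al.\ \cite{Hagrass}, Santoro and Panaretos \cite{Santoro}). Moreover, for a simple hypothesis in slowly growing dimension, Kock and Preinerstorfer \cite{Kock} show that every test of asymptotic size below one can be made consistent against further alternatives by the method of Fan et al.\ \cite{Fan}.

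The hypothesis $\E Z=0$ is composite, however, and a small mean can be cancelled by an event too rare to appear in the sample. This idea is due to Bahadur and Savage \cite{Bahadur}. On the real line it yields lower bounds for estimators (Catoni \cite{Catoni}, Devroye et al.\ \cite{Devroye}). Hammouda et al.\ \cite{Hammouda} use it to find, up to constant factors, the length of uniformly valid confidence intervals when a given fraction of the variance may be hidden in the tails. They raise the multivariate case as a problem. These bounds concern guarantees that are uniform in the law. In fixed dimension they do not affect pointwise asymptotics, and for a known compact support even uniformity costs nothing to first order (Romano and Wolf \cite{Romano}).

We compute the loss of local power caused by hidden variance exactly, and show that in $l^2$ a loss remains under pointwise asymptotics. Lemmas \ref{dual} and \ref{least} provide a power envelope and the corresponding least favourable laws. Theorem \ref{envelope} shows that this envelope is exact among all tests whose level holds uniformly under $\E\|Z\|^2\le B$. The optimal direction is of ridge type. To our knowledge the envelope is new even in dimension one. Theorem \ref{pointwise} and Corollary \ref{three} then treat tests that are only pointwise valid, as in \cite{Ferger}. At a generic law such a test is consistent against no shift $h/\sqrt n$, and it has only trivial power against means of norm $o(n^{-1/2})$. Topological arguments of this kind appear in Dembo and Peres \cite{Dembo} and Putter and van Zwet \cite{Putter}. Unattainable information bounds in other models were found by Ritov and Bickel \cite{Ritov}.

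Finally, we return to the bootstrap test. By Theorem \ref{almost} power $1-\delta$ can be reached at no asymptotic cost in level, so that a single test improves on the bootstrap test at every law with $\Gamma\ne0$ (Corollary \ref{inadmissible}). By Theorem \ref{higher} the restrictions of Corollary \ref{three} disappear under any stronger moment condition. Thus the second moment assumed in \cite{Ferger} is exactly the critical case.

\section{The power envelope}
Let $\cP$ be the set of centered laws on $l^2$ with finite second moment. The covariance operator of $P\in\cP$ is denoted by $\Gamma=\Gamma_P$. Fix natural numbers $d_n\to\infty$. We identify $\R^d$ with the span of the first $d$ unit vectors $e_1,\ldots,e_d$ and write $p_n$ for the projection onto $\R^{d_n}$. For i.i.d.\ random elements $Z_1,\ldots,Z_n$ with law $Q$ we observe
\[
 X_{ni}=p_n(Z_i)=(Z_i^{(1)},\ldots,Z_i^{(d_n)}),\qquad 1\le i\le n.
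\]
A \emph{test} is a sequence $\varphi=(\varphi_n)$ of measurable $[0,1]$-valued functions of these observations. Its rejection probability is written $Q^n\varphi_n$. If $Z\sim P\in\cP$ and $h\in l^2$, then $P_{n,h}$ is the law of $Z+h/\sqrt n$, and
\[
 \beta_n(P,h):=P_{n,h}^n\varphi_n
\]
is the local power. Throughout, $\alpha\in(0,1)$, $\Phi$ is the standard normal distribution function, and $N$ is a standard normal variable independent of the data.

Let $\Gamma\neq0$ and $G\sim N(0,\Gamma)$. By Sections 4 and 5 of \cite{Ferger}, under $P$ the vector $\sqrt n\,\overline X_n$ converges in distribution to $G$, and the bootstrap critical value converges to the $(1-\alpha)$-quantile $q_\alpha$ of $\|G\|^2$. This critical value is shift invariant. Hence the bootstrap test $\varphi^*$ satisfies
\begin{equation}\label{bootpower}
 P_{n,h}^n\varphi_n^*\to\Prob(\|G+h\|^2>q_\alpha).
\end{equation}
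The best level-$\alpha$ test of $N(0,\Gamma)$ against $N(h,\Gamma)$ has power
\[
 \pi_{\alpha,0}(\Gamma,h):=\Phi\big(\|h\|_\Gamma+\Phi^{-1}(\alpha)\big)
\]
by the Cameron--Martin theorem \cite[Section 2.4]{Bogachev}, where
\begin{equation}\label{mahalanobis}
 \|h\|_\Gamma:=\sup\{\ip wh:\ip w{\Gamma w}\le1\}=\inf\{\|x\|:\Gamma^{1/2}x=h\}.
\end{equation}
We call $\pi_{\alpha,0}$ the \emph{classical bound}. It equals one outside the range of the compact operator $\Gamma^{1/2}$.

For $\epsilon>0$ put $K(u):=\Phi^{-1}(\alpha e^{\|u\|^2/\epsilon})$, with $K(u)=\infty$ if $\|u\|^2\ge\epsilon\log(1/\alpha)$. Our envelope is
\begin{equation}\label{pi}
 \pi_{\alpha,\epsilon}(\Gamma,h):=\inf_{x\in l^2}\Phi\big(\|x\|+K(h-\Gamma^{1/2}x)\big).
\end{equation}
Thus $h$ is split into two parts. One is measured in the Mahalanobis norm (\ref{mahalanobis}), and the other in the norm of $l^2$. Clearly $\pi_{\alpha,\epsilon}\le\pi_{\alpha,0}$. Moreover,
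\begin{equation}\label{props}
 \pi_{\alpha,\epsilon}(\Gamma,h)\le\alpha e^{\|h\|^2/\epsilon},\qquad\text{and}\qquad
 \pi_{\alpha,\epsilon}(\Gamma,h)<1\ \text{ if $\Gamma$ is injective}.
\end{equation}
For the first inequality take $x=0$. The second holds because $\Gamma^{1/2}$ then has dense range.

We need a dual form of (\ref{pi}). The function
\begin{equation}\label{gamma}
 \gamma(s):=\sup_{t\in\R}\{\log\Phi(t)-2st\},\qquad s>0,
\end{equation}
is finite and convex, hence continuous. For $w\in l^2$ and $s>0$ let
\begin{equation}\label{F}
 F(w,s):=\frac{2\ip wh-\epsilon\|w\|^2+\log\alpha-\gamma(s)}{2s}.
\end{equation}

\begin{lemma}\label{dual}
If $\Gamma$ is injective, then
\[
 \Phi^{-1}(\pi_{\alpha,\epsilon}(\Gamma,h))=\max\{F(w,s):s>0,\ s^2\ge\ip w{\Gamma w}\}.
\]
The maximum is attained with $w=(\epsilon I+t\Gamma)^{-1}h$ for some $t\ge0$.
\end{lemma}

\begin{proof}
Let $(w,s)$ satisfy the constraint, and let $u=h-\Gamma^{1/2}x$ with $K(u)<\infty$. Inserting $K(u)$ in (\ref{gamma}) gives $\gamma(s)\ge\log\alpha+\|u\|^2/\epsilon-2sK(u)$. Therefore
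\begin{equation}\label{weak}
 2sF(w,s)\le2\ip{\Gamma^{1/2}w}{x}-\|u-\epsilon w\|^2/\epsilon+2sK(u)\le2s\big(\|x\|+K(u)\big).
\end{equation}
The function $x\mapsto\|x\|+K(h-\Gamma^{1/2}x)$ is coercive, weakly lower semicontinuous and somewhere finite. So it has a minimizer $x$. At the corresponding point $u$ the gradient of $K$ is $w/s$, where
\[
 w:=u/\epsilon,\qquad 2s:=\Phi'(K(u))/\Phi(K(u)).
\]
Minimality yields $\|\Gamma^{1/2}w\|\le s$, and $\Gamma^{1/2}w=sx/\|x\|$ if $x\ne0$. Since $\log\Phi$ is concave, the supremum in (\ref{gamma}) for this $s$ is attained at $K(u)$. Hence equality holds throughout (\ref{weak}). Finally, $h=u+\Gamma^{1/2}x=(\epsilon I+t\Gamma)w$ with $t=\|x\|/s$.
\end{proof}

The next lemma constructs null laws that imitate a shift. Part of the mean is removed by a tilt, and the rest by a rare event. We write $W_2$ for the quadratic Wasserstein distance and $\mathrm{TV}\in[0,1]$ for the total variation distance. Recall that $W_2$ is complete and metrizes weak convergence together with convergence of second moments \cite[Theorems 6.9 and 6.18]{Villani}. Let $\cP_c$ be the set of $P\in\cP$ such that, for every $d$, the law $P^{(d)}$ of the first $d$ coordinates has a Lebesgue density.

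\begin{lemma}\label{least}
Let $P\in\cP$, $\epsilon>0$, $h_n\to h$ in $l^2$ and $\pi_{\alpha,\epsilon}(\Gamma,h)<b<1$. Then there are laws $R_n\in\cP$ with the following properties.
\begin{itemize}
\item[(1)] $\limsup_nW_2(R_n,P)^2<\epsilon$ and $\limsup_n\tr\Gamma_{R_n}<\tr\Gamma+\epsilon$.
\item[(2)] $\mathrm{TV}(R_n,P_{n,h_n})\to0$, and $R_n\in\cP_c$ if $P\in\cP_c$.
\item[(3)] Every test with $\limsup_nR_n^n\varphi_n\le\alpha$ satisfies $\limsup_n\beta_n(P,h_n)<b$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $x$ such that the expression in (\ref{pi}) is below $b$. After projecting $x$ onto $(\ker\Gamma)^\perp$ and approximating, we may assume $x=\Gamma^{1/2}w$. For $Z\sim P$ we have $\E\ip wZ^2=\|x\|^2$ and $\E[Z\ip wZ]=\Gamma^{1/2}x$. Approximate $\ip w\cdot$ in $L^2(P)$ by a bounded function $g$ with $\E g(Z)=0$, and put
\[
 v:=(\E g(Z)^2)^{1/2},\qquad a:=\E[Zg(Z)].
\]
If the approximation is close enough, there is an $\eta>\|h-a\|^2/\epsilon$ such that $\alpha e^\eta<1$ and
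\begin{equation}\label{choice}
 \Phi(v+y)<b,\qquad\text{where } y:=\Phi^{-1}(\alpha e^\eta).
\end{equation}

For large $n$ let $\widetilde Z_n$ have $P$-density $1-g/\sqrt n$, so that its mean is $-a/\sqrt n$. Let $\xi_n$ be an independent Bernoulli variable with parameter $\eta/n$. Denote by $Q_n$ the law of $\widetilde Z_n+h_n/\sqrt n$, and by $R_n$ the law of
\[
 \widetilde Z_n+\frac{h_n}{\sqrt n}-\xi_n\frac{\sqrt n\,(h_n-a)}{\eta}.
\]
Then $R_n$ is centered. The last summand has second moment $\|h_n-a\|^2/\eta$, whose limit is below $\epsilon$. Since $W_2(Q_n,P)\to0$, this gives (1). The distance in (2) is at most $\sup|g|/\sqrt n+\eta/n$, and $R_n$ is a mixture of two translates of a law with a $P$-density. This gives (2).

For (3), note that $R_n\ge(1-\eta/n)Q_n$. Hence $\limsup_nQ_n^n\varphi_n\le\alpha e^\eta=\Phi(y)$. Under $P_{n,h_n}^n$ the likelihood ratio $L_n=dQ_n^n/dP_{n,h_n}^n$ has the law of $\prod_{i\le n}(1-g(Z_i)/\sqrt n)$ with $Z_i\sim P$. It therefore converges in distribution to $L=\exp(-vN-v^2/2)$. For every $c>0$,
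\[
 \beta_n(P,h_n)\le c\,Q_n^n\varphi_n+\E(1-cL_n)^+.
\]
For $c=\exp(-vy-v^2/2)$ we have $\E(1-cL)^+=\Phi(v+y)-c\,\Phi(y)$. Now (3) follows from (\ref{choice}).
\end{proof}

\section{The case of a bounded second moment}
Fix $B>0$ and let $\cP_B:=\{P\in\cP:\tr\Gamma_P\le B\}$. We compute a statistic from the first $m:=n-\lfloor\sqrt n\rfloor$ observations and keep the others as a pilot sample. In this section all sums run over $i\le m$.

For $w\in\R^{d_n}$ and $s>0$ put $Y_i:=\ip w{X_{ni}}/\sqrt m$, $I_i:=1_{\{\|X_{ni}\|\le n^{1/4}\}}$ and
\[
 \hat\sigma^2:=\sum Y_i^2I_i,\qquad\hat s:=\max(s,\hat\sigma),\qquad
 \hat\epsilon:=B-\frac1m\sum\|X_{ni}\|^2I_i.
\]
The randomized test $\psi_n(w,s)$ rejects if
\begin{equation}\label{test}
 \sum Y_iI_i+\sum\log|1+Y_i(1-I_i)|+\sqrt{\hat s^2-\hat\sigma^2}\,N
 >\frac{\gamma(\hat s)+\hat\epsilon\|w\|^2-\log\alpha}2,
\end{equation}
where $\log0=-\infty$. The logarithmic damping of large observations is borrowed from empirical likelihood \cite{Owen} and from Catoni's estimator \cite{Catoni}.

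\begin{lemma}\label{psi}
\begin{itemize}
\item[(1)] For every $L\ge1$,
\[
 \limsup_{n\to\infty}\ \sup\{R^n\psi_n(w,s):R\in\cP_B,\ \|w\|\le L,\ 1/L\le s\le L\}\le\alpha.
\]
\item[(2)] Let $P\in\cP$ and $\epsilon=B-\tr\Gamma>0$. Suppose that $w_n\in\R^{d_n}$ is bounded, $s_n\to s>0$ and $\limsup_n\ip{w_n}{\Gamma w_n}\le s^2$. Then
\[
 P_{n,h}^n\psi_n(w_n,s_n)-\Phi(F(w_n,s_n))\to0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Take any sequence $(R_n,w_n,s_n)$ from the indicated sets. Under $R_n$ define
\[
 \sigma_n^2:=\E\hat\sigma^2,\qquad\epsilon_n:=\E\hat\epsilon,\qquad r_n:=\Prob(I_1=0),\qquad a_n:=m\E[Y_1I_1].
\]
Then $r_n\le B/\sqrt n$ and $\E[\|X_{n1}\|^2(1-I_1)]\le\epsilon_n\le B$. Since $R_n$ is centered, $a_n=-m\E[Y_1(1-I_1)]$. So $a_n^2\le mL^2Br_n$ by the Cauchy--Schwarz inequality.

Passing to a subsequence, assume that $\sigma_n\to\sigma$, $\max(s_n,\sigma_n)\to\bar s>0$ and $\epsilon_n\|w_n\|^2\to b$. The variances of $\hat\sigma^2$ and $\hat\epsilon$ are $O(n^{-1/2})$. Hence (\ref{test}) takes the form $A_n+D_n>c+o_\Prob(1)$, where $2c=\gamma(\bar s)+b-\log\alpha$ and
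\[
 A_n:=\sum Y_iI_i-a_n+\sqrt{\bar s^2-\sigma^2}\,N,\qquad
 D_n:=a_n+\sum\log|1+Y_i(1-I_i)|.
\]
By independence and $1+t\le e^t$,
\begin{equation}\label{expbound}
 \E e^{2D_n}=e^{2a_n}\Big(1-\frac{2a_n}m+\E[Y_1^2(1-I_1)]\Big)^m\le\exp(\epsilon_n\|w_n\|^2).
\end{equation}

Now condition on the vectors $X_{ni}(1-I_i)$, $i\le m$. They determine $D_n$ and the binomial variable $J=\sum(1-I_i)$. The $m-J$ variables $Y_i$ with $I_i=1$ are conditionally i.i.d.\ and bounded by $Ln^{1/4}/\sqrt m\to0$. Their first two moments are $a_n/(m(1-r_n))$ and $\sigma_n^2/(m(1-r_n))$. The conditional mean of $A_n$ is thus
\[
 \frac{a_n(mr_n-J)}{m(1-r_n)},
\]
which has second moment $a_n^2r_n/(m(1-r_n))\to0$. Since $a_n^2/m\to0$ and $\E J/m\to0$, the conditional variance of $A_n$ tends to $\bar s^2$ in probability. By the theorems of Lindeberg--Feller and P\'olya, the conditional distribution function of $A_n$ converges uniformly to $\Phi(\cdot/\bar s)$ in probability. Using (\ref{gamma}) and then (\ref{expbound}), we obtain
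\[
 R_n^n\psi_n(w_n,s_n)\le\E\,\Phi\Big(\frac{D_n-c}{\bar s}\Big)+o(1)
 \le e^{\gamma(\bar s)-2c}\,\E e^{2D_n}+o(1)\le\alpha+o(1).
\]

(2) Passing to a subsequence, assume that $w_n\to w$ weakly. For $Z\sim P$, dominated convergence gives $\E\ip{w_n-w}Z^2\to0$. Hence $\sigma^2:=\ip w{\Gamma w}\le s^2$, and under $P_{n,h}$ the sum $\sum Y_i$ converges in distribution to $N(\ip wh,\sigma^2)$.

The variables $\|X_{n1}\|^2$ are uniformly integrable and their means tend to $\tr\Gamma$. So $\sum Y_i^2(1-I_i)\to0$, $\hat\sigma\to\sigma$, $\hat s\to s$ and $\hat\epsilon\to\epsilon$ in probability. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, the left side of (\ref{test}) converges in distribution to $N(\ip wh,s^2)$. The right side equals $\ip wh-sF(w_n,s_n)+o_\Prob(1)$, and the assertion follows.
\end{proof}

\begin{theorem}\label{envelope}\textbf{(Exact power envelope)}
Let $B>0$ and $h\in l^2$. For $P\in\cP$ with $\tr\Gamma<B$ put $\epsilon:=B-\tr\Gamma$.
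\begin{itemize}
\item[(1)] Every test with $\limsup_n\sup_{R\in\cP_B}R^n\varphi_n\le\alpha$ satisfies, for every such $P$,
\[
 \limsup_{n\to\infty}\beta_n(P,h)\le\pi_{\alpha,\epsilon}(\Gamma,h).
\]
\item[(2)] There is a test, depending on $\alpha$, $B$ and $h$ but not on $P$, such that $\sup_{R\in\cP_B}R^n\varphi_n\le\alpha$ for every $n$ and
\[
 \beta_n(P,h)\to\pi_{\alpha,\epsilon}(\Gamma,h)
\]
for every such $P$ with injective $\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma \ref{least}, because the laws $R_n$ eventually belong to $\cP_B$.

For (2), Lemma \ref{psi}(1) and a diagonal argument give numbers $1\le L_n\to\infty$ with the following property. If
\[
 C_n:=\{w\in\R^{d_n}:\|w\|\le L_n\}\times[1/L_n,L_n]
\]
and $\alpha_n$ is the supremum of $R^n\psi_n(w,s)$ over $R\in\cP_B$ and $(w,s)\in C_n$, then $\limsup_n\alpha_n\le\alpha$.

Let $\widetilde\Gamma$ be the empirical covariance matrix of the pilot sample, and let $\widetilde F$ be (\ref{F}) with $\tilde\epsilon=B-\tr\widetilde\Gamma$ in place of $\epsilon$. Consider the rational points of $C_n$ with $s^2\ge\ip w{\widetilde\Gamma w}$. Let $(w_n,s_n)$ be the first of them, in a fixed enumeration, at which $\widetilde F$ is within $1/n$ of its supremum over these points. Put $\varphi_1:=0$ and
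\[
 \varphi_n:=\frac{\alpha}{\max(\alpha,\alpha_n)}\,\psi_n(w_n,s_n),\qquad n\ge2.
\]
Conditioning on the pilot sample shows that $\varphi_n$ has level $\alpha$ on $\cP_B$.

Under $P_{n,h}$ we have $\widetilde\Gamma\to\Gamma$ in trace norm in probability, by the law of large numbers for trace class operators and $p_n\Gamma p_n\to\Gamma$. By the subsequence criterion and Fatou's lemma, it suffices to bound the conditional power along a deterministic sequence $\widetilde\Gamma\to\Gamma$. Let $f:=\Phi^{-1}(\pi_{\alpha,\epsilon}(\Gamma,h))$. The maximizer in Lemma \ref{dual} is a limit of rational pairs $(w,s)$ with $w$ finitely supported and $s^2>\ip w{\Gamma w}$. Hence
\begin{equation}\label{liminf}
 \liminf_n\widetilde F(w_n,s_n)\ge f.
\end{equation}
Combining $\widetilde F(w_n,s_n)\ge f-1$ with $\gamma(s)\ge\log\Phi(f-2)-2s(f-2)$ gives, for large $n$,
\[
 2s_n+\tilde\epsilon\|w_n\|^2\le2\|w_n\|\,\|h\|-\log\Phi(f-2).
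\]
As $\tilde\epsilon\to\epsilon>0$, both $w_n$ and $s_n$ are bounded.

Suppose that $s_n\to0$ along a subsequence. Then $\ip{w_n}{\Gamma w_n}\to0$, so $w_n\to0$ weakly by injectivity. Also $\liminf_n\gamma(s_n)\ge0$ by (\ref{gamma}). The numerator of $\widetilde F(w_n,s_n)$ then has upper limit at most $\log\alpha<0$, which contradicts (\ref{liminf}). So $s_n$ stays away from zero, and $F(w_n,s_n)-\widetilde F(w_n,s_n)\to0$. Lemma \ref{psi}(2), applied along subsequences, now gives $\liminf_n\beta_n(P,h)\ge\Phi(f)$. Together with (1) this proves (2).
\end{proof}

The same proof applies to a fixed space $\R^d$ in place of $l^2$. It is worth noting what happens for small $h$. There equality in (\ref{weak}) holds with $x=0$ and $w=h/\epsilon$, so the envelope equals $\alpha e^{\|h\|^2/\epsilon}$. Near the hypothesis, the best attainable power therefore depends on the shift only through its $l^2$-norm.

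\section{The case of a finite second moment}
We now drop both the bound $B$ and the uniformity. All that we require of a test is
\begin{equation}\label{valid}
 \limsup_{n\to\infty}P^n\varphi_n\le\alpha\qquad\text{for every fixed }P\in\cP_c.
\end{equation}
The bootstrap test has this property. Equip $\cP_c$ with the metric
\[
 \rho(P,R):=W_2(P,R)+\sum_{d\ge1}2^{-d}\,\mathrm{TV}(P^{(d)},R^{(d)}).
\]
A Cauchy sequence has a centered $W_2$-limit, and its marginal densities converge in $L^1$. Thus $(\cP_c,\rho)$ is complete. The map $P\mapsto\Gamma_P$ is continuous in operator norm. For each $n$ the map $P\mapsto P^n\varphi_n$ is continuous as well, because
\[
 |P^n\varphi_n-R^n\varphi_n|\le n\,\mathrm{TV}(P^{(d_n)},R^{(d_n)}).
\]
This is where we use that only finitely many coordinates are observed.

Let $\cP_c^+$ consist of the laws in $\cP_c$ with injective covariance, which we call \emph{non-degenerate}. Injectivity means that for all $j,l$ there is a $w$ with $\|\Gamma w-e_j\|<1/l$. So $\cP_c^+$ is a $G_\delta$-set. It is dense, and so is its subset of laws with bounded support. To see this, condition $P\in\cP_c$ on a large ball, recenter, and add a small multiple of an independent vector $(U_j/j)_{j\ge1}$ with $U_j$ i.i.d.\ uniform on $[-1,1]$. The result is $\rho$-close to $P$ by the continuity of translation in $L^1(\R^d)$.

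For a given test let
\[
 D:=\{P\in\cP_c^+:\ \limsup_n\beta_n(P,h)=1\text{ for at least one }h\in l^2\}.
\]

\begin{theorem}\label{pointwise}
\begin{itemize}
\item[(1)] Suppose that (\ref{valid}) holds, and let $\alpha<a<1$. Then there is an open dense set $U\subseteq\cP_c$ such that every point of $U$ has a neighbourhood $O$ and an $\epsilon>0$ with
\begin{equation}\label{localbound}
 \limsup_{n\to\infty}\beta_n(P,h_n)\le\pi_{a,\epsilon}(\Gamma_P,h)\qquad\text{for all }P\in O\text{ and all }h_n\to h\text{ in }l^2.
\end{equation}
\item[(2)] If $\varphi$ is any test for which $D$ is dense, then $\limsup_nP^n\varphi_n=1$ for all $P\in\cP_c$ outside a meagre set.
\end{itemize}
\end{theorem}

\begin{proof}
For $a\in(0,1)$ and $l\in\mathbb N$ the set
\[
 A(a,l):=\{P\in\cP_c:P^n\varphi_n\le a\text{ for all }n\ge l\}
\]
is closed. Suppose it contains the ball of radius $2\sqrt\epsilon$ about $P_0$, and let $O$ be the open ball of radius $\sqrt\epsilon$ about $P_0$. Apply Lemma \ref{least} to $P\in O$, with $a$ in place of $\alpha$. Properties (1) and (2) there, together with the continuity of translation in $L^1$, give $\limsup_n\rho(R_n,P)<\sqrt\epsilon$. Hence $R_n\in A(a,l)$ for large $n$, and property (3) yields (\ref{localbound}). Thus (\ref{localbound}) holds near every interior point of $A(a,l)$.

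In case (1) the sets $A(a,l)$, $l\in\mathbb N$, cover $\cP_c$. By Baire's theorem the union $U$ of their interiors is dense.

In case (2), (\ref{localbound}) and (\ref{props}) show that the interior of $A(a,l)$ does not meet $D$. So this interior is empty. The set where $\limsup_nP^n\varphi_n<1$ is the union of the $A(a,l)$ over rational $a\in(0,1)$ and $l\in\mathbb N$, and is therefore meagre.
\end{proof}

Part (2) applies, for instance, to any test that is consistent against some shift $h/\sqrt n$ at each non-degenerate law with bounded support. No choice of regularization, data-driven or not, can make such a test valid under second moments. From part (1) we obtain the answer to our question.

\begin{corollary}\label{three}\textbf{(No perfect detection)}
Every test satisfying (\ref{valid}) has the following properties.
\begin{itemize}
\item[(1)] The set $D$ is nowhere dense.
\item[(2)] For all $P\in\cP_c$ outside a meagre set, $\limsup_n\beta_n(P,h_n)\le\alpha$ for every sequence $h_n\to0$.
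\item[(3)] For each $h\ne0$ there is a dense set of $P\in\cP_c^+$ with
\[
 \limsup_{n\to\infty}\beta_n(P,h)<\pi_{\alpha,0}(\Gamma_P,h)<1.
\]
\end{itemize}
\end{corollary}

\begin{proof}
By (\ref{props}) the set $D$ does not meet $U$, which gives (1). For (2), intersect the sets $U$ belonging to a sequence $a\downarrow\alpha$ and use $\pi_{a,\epsilon}(\Gamma,0)=a$.

For (3), fix $a\in(\alpha,1)$ and a non-empty open set $O$. After shrinking $O$ we may assume (\ref{localbound}). Choose $P_0\in O\cap\cP_c^+$ and $w$ with $\|h-\Gamma_{P_0}w\|^2<\epsilon\log(1/a)$. Taking $x=\Gamma_P^{1/2}w$ in (\ref{pi}) and using the continuity of $\Gamma_P$, we find $b<1$ such that $\limsup_n\beta_n(P,h)\le b$ on a neighbourhood $O'\subseteq O$ of $P_0$. It remains to find laws in $O'\cap\cP_c^+$ for which $\|h\|_\Gamma$ is finite and arbitrarily large.

Let $Z\sim P_0$ and choose $i$ with $h^{(i)}\ne0$. For $j>i$ and $\delta$ with $\delta h^{(i)}\ne h^{(j)}$, obtain $Z'$ from $Z$ by replacing the $j$-th coordinate with $\delta Z^{(i)}$. Then $v=e_j-\delta e_i$ satisfies $\ip v{Z'}=0$ and $\ip vh\ne0$. Let $G'$ be an independent centered Gaussian element with injective covariance $T\ge h\otimes h$. For $t>0$ the law $P_t$ of $Z'+tG'$ belongs to $\cP_c^+$, and
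\[
 \limsup_{t\to0}\rho(P_t,P_0)\le\big(\E(Z^{(j)}-\delta Z^{(i)})^2\big)^{1/2}+2^{1-j}.
\]
If $j$ is large and $\delta$ is small, then $P_t\in O'$ for all small $t$. By (\ref{mahalanobis}),
\[
 \frac{|\ip vh|}{t\,\ip v{Tv}^{1/2}}\le\|h\|_{\Gamma_{P_t}}\le\frac1t.
\]
Letting $t\to0$ completes the proof.
\end{proof}

In fixed dimension the classical bound is attained at every non-degenerate law by the one-sided test based on the inverse sample covariance. So (3) is a consequence of $d_n\to\infty$, however slow the growth.

\section{The bootstrap test when the second moment is finite}
Corollary \ref{three} excludes power one. It does not exclude power close to one, even for a test of asymptotic level zero. The idea is to demand evidence against the hypothesis in every block of coordinates. The level can then be checked on a single block, where the classical Central Limit Theorem applies. We write $\|\Gamma\|_2=(\tr\Gamma^2)^{1/2}$.

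\begin{theorem}\label{almost}
For every $\delta\in(0,1)$ there is a test $\chi$ with the following properties.
\begin{itemize}
\item[(1)] $P^n\chi_n\to0$ for every $P\in\cP$.
\item[(2)] For every $P\in\cP$ with $\Gamma\neq0$ and every $h_0\in l^2$ there is an $h\in l^2$ such that $\|h-h_0\|^2\le\delta\|\Gamma\|_2$ and $P_{n,h}^n\chi_n\ge1-\delta$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $c_j:=(2^{j+1}/\delta)^{1/2}$. Choose integers $b_j\to\infty$ so large that, with $a_j:=2\sqrt{\log b_j}$,
\begin{equation}\label{blocks}
 \sum_{j\ge1}(a_j+2)^2c_j^2\,b_j^{-1/2}\le\delta.
\end{equation}
Divide $\mathbb N$ into consecutive blocks $\Lambda_j$ of lengths $b_j$. Let $\hat\sigma_k^2$ be the empirical variance of the $k$-th coordinate, with divisor $n$. The test $\chi_n$ rejects if every block $\Lambda_j\subseteq\{1,\ldots,d_n\}$ contains an index $k$ with
\begin{equation}\label{tstat}
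 \sqrt n\,|\overline X_n^{(k)}|>a_j\hat\sigma_k.
\end{equation}

Under $P\in\cP$ a coordinate with variance zero almost surely fails (\ref{tstat}). For the other coordinates the $t$-statistic is asymptotically standard normal. Hence for each fixed $j$,
\[
 \limsup_nP^n\chi_n\le2b_j\Phi(-a_j)\le b_je^{-a_j^2/2}=1/b_j.
\]
Letting $j\to\infty$ gives (1).

The variances of the coordinates satisfy $\sum_k\sigma_k^4\le\|\Gamma\|_2^2$. So $\Lambda_j$ contains an index $k_j$ with $\sigma_{k_j}\le\tau_j:=\|\Gamma\|_2^{1/2}b_j^{-1/4}$. Obtain $h$ from $h_0$ by moving each coordinate $k_j$ away from zero by $(a_j+2)c_j\tau_j$. Then $\|h-h_0\|^2\le\delta\|\Gamma\|_2$ by (\ref{blocks}). Under $P_{n,h}$, Markov's inequality shows that with probability at least $1-\sum_j2c_j^{-2}=1-\delta$ all observed blocks satisfy
\[
 |\sqrt n\,\overline X_n^{(k_j)}-h^{(k_j)}|\le c_j\tau_j\qquad\text{and}\qquad\hat\sigma_{k_j}\le c_j\tau_j.
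\]
On this event (\ref{tstat}) holds with $k=k_j$, which proves (2).
\end{proof}

\begin{corollary}\label{inadmissible}\textbf{(The bootstrap test is inadmissible)}
There is a test with $\varphi_n\ge\varphi_n^*$ such that, for every $P\in\cP$ with $\Gamma\ne0$, we have $P^n\varphi_n\to\alpha$ and
\[
 \liminf_{n\to\infty}P_{n,h}^n\varphi_n>\lim_{n\to\infty}P_{n,h}^n\varphi_n^*\qquad\text{for some }h\in l^2.
\]
\end{corollary}

\begin{proof}
Following \cite{Fan}, put $\varphi_n=\max(\varphi_n^*,\chi_n)$, with $\chi$ from Theorem \ref{almost}. Then $P^n\varphi_n\to\alpha$. Take $h$ from that theorem with $h_0=0$, so that the power at $h$ is at least $1-\delta$.

The inequality of Carbery and Wright \cite{Carbery} states that $\Prob(|f|\le t(\E f^2)^{1/2})\le C\sqrt t$ for every non-zero quadratic polynomial $f$ in Gaussian variables, with an absolute constant $C$. By approximation it applies to $f=\|G\|^2-q_\alpha$, for which $\E f^2\ge2\|\Gamma\|_2^2$. Using also the symmetry of $G$, we get
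\[
 \Prob(\|G+h\|^2\le q_\alpha)\ge\tfrac12\,\Prob(\|G\|^2\le q_\alpha-\|h\|^2)\ge\tfrac12\big(1-\alpha-C\sqrt\delta\big).
\]
This exceeds $\delta$ if $\delta$ is small enough, depending only on $\alpha$. By (\ref{bootpower}) the limiting power of $\varphi^*$ at $h$ is then below $1-\delta$.
\end{proof}

\section{The bootstrap test when a higher moment is finite}
Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\Psi(t)/t^2\to\infty$ as $t\to\infty$, however slowly. Let $\cP_\Psi$ be the set of $P\in\cP_c$ with $\E\Psi(\|Z\|)<\infty$. No bound on this moment and no condition on the eigenvalues is assumed.

A subscript $[k]$ denotes the first $k$ coordinates of a vector, or the leading $k\times k$ block of a matrix. For $P\in\cP_c$ every $\Gamma_{[k]}$ is invertible. By (\ref{mahalanobis}),
\[
 \Delta_k(h):=\big(h_{[k]}'\Gamma_{[k]}^{-1}h_{[k]}\big)^{1/2}\uparrow\|h\|_\Gamma,\qquad k\to\infty.
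\]

\begin{theorem}\label{higher}
\begin{itemize}
\item[(1)] There is a test $\chi$ such that, for every $P\in\cP_\Psi$, we have $P^n\chi_n\to0$ and
\[
 P_{n,h}^n\chi_n\to1\qquad\text{whenever }k^{-3/4}\Delta_k(h)^2\to\infty.
\]
For all $h_0\in l^2$ and $t>0$, this condition holds for $N(h_0,t^2\Gamma)$-almost every $h$.
\item[(2)] For each $h\ne0$ there is a test such that $P^n\varphi_n\to\alpha$ and $\beta_n(P,h)\to\pi_{\alpha,0}(\Gamma,h)$ for every $P\in\cP_\Psi$.
\end{itemize}
\end{theorem}

\begin{proof}
Split the sample as in Section 3. Let $S:=m^{-1/2}\sum_{i\le m}X_{ni}$, and let $\widetilde\Gamma$ be the empirical covariance matrix of the pilot sample.

For fixed $j$, the variable $\|Z\|^2$ is uniformly integrable over the centered laws with $\E\Psi(\|Z\|)\le j$. So for the first $j$ coordinates, the Central Limit Theorem (in the Prokhorov metric) and the consistency of $\widetilde\Gamma$ hold uniformly over these laws. Hence there are integers $j_n\to\infty$ with $j_n\le\min(d_n,1+\log n)$, not depending on $P$, such that for $j=j_n$ and every $P\in\cP_\Psi$ the following holds. The Prokhorov distance between the law of $S_{[j]}$ and $N(0,\Gamma_{[j]})$ is $o(j^{-3})$, and $\|\widetilde\Gamma_{[j]}-\Gamma_{[j]}\|=o_\Prob(j^{-3})$ in operator norm.

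A shift $g/\sqrt n$ leaves $\widetilde\Gamma$ unchanged and adds $g_{[j]}+O(n^{-1/2})$ to $S_{[j]}$. By Strassen's coupling theorem \cite[Section 11.6]{Dudley}, under $P_{n,g}$ we can therefore construct, for each $n$, an element $G\sim N(0,\Gamma)$ independent of the pilot sample such that with probability tending to one
\begin{equation}\label{coupling}
 \|(S-G-g)_{[j_n]}\|\le j_n^{-3},\qquad\|\widetilde\Gamma_{[j_n]}-\Gamma_{[j_n]}\|\le j_n^{-3}.
\end{equation}

Let $\kappa$ be the largest $k\le j_n$ for which the smallest eigenvalue of $\widetilde\Gamma_{[k]}$ is at least $1/j_n$. Then $\kappa$ is independent of $G$, and $\kappa\to\infty$ in probability. The tests below accept whenever their statistics are undefined. On the event (\ref{coupling}) and for large $n$,
\begin{equation}\label{inverse}
 \|\widetilde\Gamma_{[\kappa]}^{-1}\|\le j_n,\qquad\|\Gamma_{[\kappa]}^{-1}\|\le2j_n,\qquad
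 \|\widetilde\Gamma_{[\kappa]}^{-1}-\Gamma_{[\kappa]}^{-1}\|\le2/j_n.
\end{equation}

(1) Let $\chi_n$ reject if Hotelling's statistic $S_{[\kappa]}'\widetilde\Gamma_{[\kappa]}^{-1}S_{[\kappa]}$ exceeds $\kappa+\kappa^{3/4}$. By (\ref{coupling}) and (\ref{inverse}) this statistic equals $\Delta_\kappa(G+g)^2+o_\Prob(1)$. Given $\kappa=k$, the main term is non-central $\chi^2$ with mean $k+\Delta_k(g)^2$ and variance $2k+4\Delta_k(g)^2$. Chebyshev's inequality with $g=0$ and with $g=h$ gives the two limits.

If $h\sim N(h_0,t^2\Gamma)$, Gram--Schmidt orthogonalization of the coordinates gives $\Delta_k(h)^2=\sum_{i\le k}(\theta_i+tN_i)^2$, with constants $\theta_i$ and i.i.d.\ standard normal $N_i$. The summands are independent, and each exceeds $t^2/4$ with probability at least $1/2$. By the Strong Law of Large Numbers, $\liminf_k\Delta_k(h)^2/k\ge t^2/8$ almost surely.

(2) Let $\varphi_n$ reject if
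\[
 \frac{h_{[\kappa]}'\widetilde\Gamma_{[\kappa]}^{-1}S_{[\kappa]}}
 {\big(h_{[\kappa]}'\widetilde\Gamma_{[\kappa]}^{-1}h_{[\kappa]}\big)^{1/2}}>\Phi^{-1}(1-\alpha).
\]
By (\ref{coupling}) and (\ref{inverse}), the numerator is $h_{[\kappa]}'\Gamma_{[\kappa]}^{-1}(G+g)_{[\kappa]}+o_\Prob(1)$ and the denominator is $\Delta_\kappa(h)+o_\Prob(1)$. Given $\kappa=k$, the ratio of the two main terms is $N(0,1)$ for $g=0$ and $N(\Delta_k(h),1)$ for $g=h$. Since $\Delta_\kappa(h)\to\|h\|_\Gamma\in(0,\infty]$ in probability, the assertion follows.
\end{proof}

The condition on $h$ in part (1) is invariant under multiplication by non-zero scalars. By a diagonal argument, $\chi$ is thus also consistent against $t_nh/\sqrt n$ for some $t_n\to0$. So on $\cP_\Psi$ one can achieve, at every law, each of the three things that Corollary \ref{three} restricts. The tests in Theorems \ref{almost} and \ref{higher} serve to locate this boundary, and we make no claim about their behaviour at moderate sample sizes. For the bootstrap test the results combine as follows.

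\begin{corollary}\textbf{(The second moment is critical)}
There is a test with $\varphi_n\ge\varphi_n^*$ such that, for every $P\in\cP_\Psi$,
\[
 P^n\varphi_n\to\alpha\qquad\text{and}\qquad\beta_n(P,h)\to1\quad\text{for $N(0,\Gamma)$-almost every }h.
\]
Every test with this power property satisfies $\limsup_nP^n\varphi_n=1$ for all $P\in\cP_c$ outside a meagre set.
\end{corollary}

\begin{proof}
Take $\varphi_n=\max(\varphi_n^*,\chi_n)$ with $\chi$ from Theorem \ref{higher}. The second assertion follows from Theorem \ref{pointwise}(2), because $\cP_\Psi$ contains the dense set of non-degenerate laws with bounded support.
\end{proof}

\end{document}
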